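\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eos}{\mathtt{eos}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Hardness of Autoregressive Decoding from a Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An autoregressive model makes it easy to draw the next token, but not to find the most probable sentence. Pachet and Roy proved that exact maximum a posteriori (MAP) decoding is NP-hard for succinctly represented models, and that computing the total probability of the sentences of a given length is \#P-hard. We prove both theorems directly from the definitions of NP and \#P. The model has one rule: toss a fair coin until the most recent tosses spell a witness, then stop. Its most probable runs are those that succeed at once. The proof needs no auxiliary tokens, no gadget for penalizing wrong guesses, and no earlier hardness result, not even the Cook--Levin theorem. It applies unchanged when sentence length is bounded, and under unary and metrical constraints.
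\end{abstract}

\section{Introduction}

Language and music models write one token at a time, and they usually end when a stop condition is met: a line break appears, a bar is filled, or the text reaches one of a list of stop sequences. This condition looks like a minor detail next to the network that chooses the tokens.

Yet a stop condition is enough to make exact decoding intractable. If every token is a fair coin toss, a possible sentence of $k$ tosses has probability $2^{-k}$. Asking for the most probable sentence is then asking for the quickest way to make the model stop, and every search problem in NP can be put in that form.

The theorem we reprove is due to Pachet and Roy \cite[Theorem~1]{pachet-roy-2026}. Their proof, the simplest we know of in the literature, is a reduction from SAT. A model on five tokens draws an assignment, tests it, and splits the probability of each failed assignment between two auxiliary tokens. Earlier work established hardness of the most probable string for particular model families, including probabilistic automata \cite{casacuberta-higuera-2000}, hidden Markov models \cite{lyngso-pedersen-2002}, and recurrent networks \cite{chen-etal-2018}. Those reductions have the added task of fitting into a prescribed architecture, which we do not attempt. Satisfiability has also been used to limit what autoregressive models can express \cite{lin-etal-2021}. An exponential lower bound is known for decoders that can only query next-token probabilities \cite{trauger-tewari-2025}, but it does not cover decoders that read the model's description.

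This note gives a proof with fewer ingredients. From \cite{pachet-roy-2026} we keep the idea of guessing a solution with fair bits and letting the model test it, which already appears in Cooper's work on belief networks \cite{cooper-1990}. The change is that a wrong guess receives no special treatment: the model just keeps tossing. We also start from an arbitrary verifier, as in the textbook treatment of bounded halting \cite[Chapter~2]{arora-barak-2009}, so that no complete problem is needed. Waiting for a pattern in coin tosses \cite{guibas-odlyzko-1981} and the correspondence between length and probability \cite[Chapter~5]{cover-thomas-2006} are classical as well. Our contribution is only to observe that these ideas suffice.

\section{Setup}

We work in the setting of \cite{pachet-roy-2026}. The vocabulary $\Sigma$ is finite and includes an end token $\eos$. A \emph{complete sequence} consists of one or more other tokens followed by $\eos$, and $\mathcal{C}$ is the set of complete sequences. A model specifies a next-token distribution after each prefix, and gives $x=x_{1:n}\in\mathcal{C}$ the probability
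\[
P(x)=\prod_{i=1}^{n}P(x_i\mid x_{1:i-1}).
\]
Models are \emph{succinctly represented} if they have descriptions of polynomial size, and their next-token probabilities are rationals that can be computed exactly, in polynomial time, from the description and the prefix.

\begin{definition}[Sentence-level MAP decoding]
An exact decoder receives the description of a model $P$ and returns a sequence $x\in\mathcal{C}$ that maximizes $P(x)$.
\end{definition}

Such a task is NP-hard if any procedure solving it, used as an oracle, lets us decide every language in NP in polynomial time. We use the standard definitions of NP and \#P \cite[Chapters~2 and~17]{arora-barak-2009}.

\begin{definition}[Witnesses]
A \emph{verifier} is a polynomial-time algorithm $V$ together with a polynomial $p\ge1$. The \emph{witnesses} of an input $z$ form the set
\[
W=\{w\in\{0,1\}^m : V(z,w)\text{ accepts}\},\qquad m=p(|z|).
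\]
A language is in NP if, for some verifier, it consists of the inputs that have a witness. A function is in \#P if, for some verifier, it maps each input $z$ to $|W|$.
\end{definition}

The set $W$ is described by $z$, the program $V$, and, in unary, $m$ and a bound on the running time of $V$. For each verifier this description can be written down in polynomial time. Given the description, a single polynomial-time algorithm tests membership in $W$, by running the program.

\section{Exact MAP decoding}

\begin{theorem}\label{thm:map}
For succinctly represented autoregressive models, finding a most probable complete sequence is NP-hard, already over $\Sigma=\{0,1,\eos\}$. This remains true for models that always stop within a number of steps given in unary.
\end{theorem}

\begin{proof}
Fix a language in NP, and let $z$ be an input with witness set $W\subseteq\{0,1\}^m$. Define the model $P_z$ by the rule
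\begin{center}
\emph{if the prefix ends with a witness, emit $\eos$; otherwise emit a fair bit.}
\end{center}
Applying the rule takes at most one run of the verifier, so $P_z$ is succinctly represented.

Every bit halves the probability. The model cannot stop before $m$ bits, and it stops after $m$ bits exactly when they form a witness. So for all $x\in\mathcal{C}$,
\begin{equation}\label{eq:key}
P_z(x)\le 2^{-m},\quad\text{with equality if and only if } x=w\,\eos \text{ for some } w\in W.
\end{equation}
Hence $z$ has a witness if and only if the decoder's answer is a witness followed by $\eos$, which the verifier can check.

For the second statement, also force $\eos$ after $N$ bits, where $N>m$ is polynomial in $|z|$. The preceding paragraph holds word for word.
\end{proof}

\begin{remark}
A model is called \emph{tight} if it stops with probability one \cite{du-etal-2023}. With the cutoff $N$, every $P_z$ is tight. Without it, $P_z$ is still tight whenever $W\ne\emptyset$. Indeed, disjoint blocks of $m$ bits are independent attempts, so the probability of emitting more than $km$ bits is at most $(1-2^{-m})^k$. When $W=\emptyset$, the model without cutoff never stops, and the final check fails whatever the decoder returns. Both versions therefore rely on the decoder's correctness only for tight models. All the theorems and corollaries below hold with either version.
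\end{remark}

\section{Unary-constrained MAP decoding}

Unary constraints prescribe a length $n$ and, for each position $i\le n$, a set $S_i\subseteq\Sigma$ from which $x_i$ must be taken.

\begin{corollary}\label{cor:unary}
Finding a most probable complete sequence that satisfies given unary constraints is NP-hard, even if the constraints only fix the length.
\end{corollary}

\begin{proof}
For the model $P_z$, take $S_1=\dots=S_m=\{0,1\}$ and $S_{m+1}=\{\eos\}$. Every sequence $w\,\eos$ with $w\in W$ is allowed. By \eqref{eq:key}, a constrained maximizer has this form if and only if $W\ne\emptyset$.
\end{proof}

\section{Exact conditioning at fixed length}

To condition a model on producing a sentence of length $L$, one divides by
\[
Z_L(P)=\sum_{x\in\mathcal{C},\ |x|=L}P(x).
\]
The same model gives the second theorem of \cite{pachet-roy-2026}.

\begin{theorem}\label{thm:count}
Computing $Z_L(P)$ exactly, given $L$ and a succinctly represented model $P$, is \#P-hard.
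\end{theorem}

\begin{proof}
Let $z\mapsto|W|$ be any function in \#P. The model $P_z$ stops after $m$ bits exactly when they form a witness, so $|W|=2^m Z_{m+1}(P_z)$.
\end{proof}

\section{Metrical constraints}

A metrical constraint gives each token a nonnegative integer number of syllables and prescribes the total $K$ for the sentence.

\begin{corollary}
Given a metrical constraint, it is NP-hard to find a most probable sentence that satisfies it, and \#P-hard to compute the total probability of such sentences.
\end{corollary}

\begin{proof}
As in \cite{pachet-roy-2026}, give every token one syllable. The total $K=m+1$ then fixes the length, and Corollary~\ref{cor:unary} and Theorem~\ref{thm:count} apply.
\end{proof}

\section{Decision version}

The threshold problem takes a succinctly represented model $P$, a length $n$ written in unary, and a rational $\tau$. It asks whether $P(x)\ge\tau$ for some $x\in\mathcal{C}$ of length $n$.

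\begin{corollary}
The threshold problem is NP-complete.
\end{corollary}

\begin{proof}
The sequence $x$ is a certificate, since $P(x)$ is a product of $n$ rationals computable in polynomial time. By \eqref{eq:key}, the instance $(P_z,\,m+1,\,2^{-m})$ is positive exactly when $z$ has a witness.
\end{proof}

\section{Discussion}

The proof in \cite{pachet-roy-2026} is already short, and the two constructions are close relatives. If our verifier evaluates a CNF formula and the cutoff is $N=m+1$, we obtain their model with its auxiliary tokens renamed $0$ and $1$. The stopping rule shows which parts of that argument can be dropped. The auxiliary tokens and the separate phases for guessing, penalizing and ending are unnecessary. So is computing the probabilities of failed guesses, or the distribution on negative instances. The largest saving is in what the proofs rest on. Reductions from SAT and \#SAT need the Cook--Levin theorem and its counting version to turn a verifier into a formula. A succinct model can run the verifier itself, so that translation is never made.

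The same principle applies to stop conditions that involve no verifier of fixed-length witnesses. Take a graph with at least one edge, and add isolated vertices until the vertices can be named by all the strings of $d$ bits. Let the model emit fair bits, read consecutive blocks of $d$ bits as vertices, and stop as soon as these vertices cover every edge. This model is always tight, because every vertex eventually appears. A possible sentence with $k$ blocks lists a vertex cover and has probability $2^{-dk}$, and every minimum cover, listed without repetition, is a possible sentence. The most probable sentences are therefore exactly these listings of minimum vertex covers. Since finding a minimum vertex cover is NP-hard \cite{karp-1972}, this is a second route to the hardness of MAP decoding, at the price of one citation.

\section{Conclusion}

A fair coin and an efficiently testable stop condition already make MAP decoding NP-hard and fixed-length normalization \#P-hard. For such a model, the most probable sentences are the shortest possible ones. When the model waits for a witness, finding one of these sentences means finding a witness, and adding up their probabilities means counting the witnesses.

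\end{document}
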